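# A Square-Root Law for the Cost of Meta-Gradients in Tabular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based Meta-RL (GMRL) differentiates through $K$ policy-gradient steps, and the known bounds on the resulting estimation bias grow exponentially in $K$. We determine the true growth rate for tabular softmax learners. At a fixed horizon and learning rate, the minimax number of episodes needed to estimate the meta-gradient to accuracy $\varepsilon$ is
$$\varepsilon^{-2}\exp\big(\Theta(\sqrt K)\big).$$
The upper bound is free of the numbers of states and actions, the initialisation, reward gaps and coverage, and an **exactly unbiased** estimator attains it. The lower bound holds for **every** estimator, already with horizon two, two actions and a uniform initial policy. The same exponent gives the batch size at which the compositional bias becomes small, and the batch size at which the expected-update and sampled-update formulations of GMRL agree. Finally, we show that exact policy gradient with a small step size can simulate a chaotic map. As a result, even for randomly perturbed instances, guessing the sign of a meta-gradient can take $\exp(\Omega(K^{1/4}))$ samples.

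## 1 Introduction

GMRL methods learn an initial policy [3], an intrinsic reward [4], a discount factor [5] or a way to shape an opponent [6]. Feng, Liu et al. [1] cast them all as the two-level problem
$$\max_\phi\ J^{\rm Out}(\phi,\theta^K),\qquad \theta^{k+1}=\theta^k+\alpha\nabla_\theta J^{\rm In}(\phi,\theta^k).$$
They identify two biases in the usual meta-gradient estimators. The **compositional bias** comes from replacing each inner gradient by an average over $N$ episodes. They bound it by a multiple of $((1+\alpha c)^K-1)/\sqrt N$, where $c$ is a smoothness constant. The **multi-step Hessian bias** comes from automatic differentiation.

A better Hessian estimator removes the second bias. The first raises a more basic question: how much data does an accurate $K$-step meta-gradient require, whichever estimator is used? Exponential growth is what one sees when a learner sits at a strict saddle. A tabular softmax objective has no strict saddles, so one could also hope for polynomial growth.

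Neither guess is right. We prove three results.

**1)** On every tabular MDP of a given horizon, the compositional bias is at most $e^{O(\sqrt K)}/N$ once $N\ge e^{O(\sqrt K)}$. It can be removed entirely at cost $e^{O(\sqrt K)}$.

**2)** No estimator can do with fewer than $e^{\Omega(\sqrt K)}$ samples, even with a generative model.

**3)** Superpolynomial cost is not confined to finely tuned instances. It occurs for most instances in a region of inverse-polynomial width.

The square root has a short explanation. We show that the curvature of the inner objective is controlled by its gradient, with a constant free of the size of the MDP. Errors therefore grow at most exponentially in the distance the learner travels. Since the return is bounded, $K$ ascent steps cover a distance of only $O(\sqrt K)$.

## 2 Related Work

**Meta-gradient bias.** The closest work is [1], whose formulation we adopt. The multi-step analysis of Ji et al. [2] also carries factors exponential in $\alpha K$, which it controls by taking $\alpha=\Theta(1/K)$. For one inner step, Beikmohammadi et al. [7] sharpen the bias to $O(1/N)$. We keep $\alpha$ fixed, change the exponent, and prove a matching lower bound.

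**Expected and sampled updates.** Al-Shedivat et al. [8] and Vuorio et al. [9] define the objective through sampled inner updates. Tang [10] studies the two formulations for one step and obtains an $O(N^{-1/2})$ bias bound. The gap between them is listed as future work in [1, Appendix B].

**Softmax policy gradient.** Mei et al. [11] introduced the inequality $\|\nabla^2J\|\le L_1\|\nabla J\|$, with $L_1=3$ for bandits. For MDPs their constant contains $\sqrt{|\mathcal S|}$ and a distribution-mismatch coefficient; see also [12, Table 1]. Removing these factors is essential here. Our hard instances have about $K$ states, so a factor $\sqrt{|\mathcal S|}$ would restore the exponent $K$. The exponential lower bound of Li et al. [13] concerns convergence time, a different quantity.

**Debiasing.** Our unbiased estimator uses randomised antithetic multilevel Monte Carlo [14, 15], which has been applied to nested objectives in [16, 17], together with the maximal coupling used in [18]. What is new is its dependence on $K$.

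**Chaos.** Exploding gradients through unrolled dynamics have been observed empirically [19, 20]. Multiplicative weights is known to be chaotic in congestion games at large step sizes [21]. Our construction works at arbitrarily small step sizes and yields a statistical lower bound.

## 3 A Framework for Tabular Meta-gradient Estimation

Consider an MDP with finitely many states and actions, in which some states may be terminal. An episode $\tau$ contains $n=n(\tau)$ actions. The policy is $\pi_\theta(a|s)\propto\exp\theta(s,a)$.

The meta-parameter $\phi$ ranges over an open convex set. It may enter the initial distribution, the transitions, the inner rewards $r_\phi(s,a,s')$ with sum $R^{\rm In}_\phi(\tau)$, and an outer return $R^{\rm Out}_\phi(\tau)$. Put $x=(\phi,\theta)$. Let $p_x$ be the law of an episode, and let $J^{\rm In}(x)$ and $J^{\rm Out}(x)$ be the expected returns. With $\Pi$ the projection onto the $\theta$-coordinates, define
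$$\Phi(x)=x+\alpha\Pi\nabla J^{\rm In}(x),\qquad F=J^{\rm Out}\circ\Phi^K,\qquad G=\nabla F(x_0),\qquad T=\alpha K .$$
The vector $G$ is the **exact meta-gradient**. Its $\phi$-block is the gradient used to learn rewards or discounts, or to shape an opponent. When $J^{\rm Out}=J^{\rm In}$, its $\theta$-block is the MAML meta-gradient.

**The plug-in estimator.** Start from $\hat x_0=x_0$ and $\hat M_0=I$. At step $k$, draw $N$ episodes at $x=\hat x_k$. Let $\hat g_k$ and $\hat H_k$ be the averages of $\nabla(p_xR^{\rm In})/p_x$ and $\nabla^2(p_xR^{\rm In})/p_x$. Set
$$\hat x_{k+1}=\hat x_k+\alpha\Pi\hat g_k,\qquad \hat M_{k+1}=(I+\alpha\Pi\hat H_k)\hat M_k,\qquad \hat G_N=\hat M_K^\top\hat g^{\rm Out},$$
where $\hat g^{\rm Out}$ averages $\nabla(p_xR^{\rm Out})/p_x$ over $N$ episodes at $\hat x_K$. This is the estimator of [1] with unbiased second derivatives, so all of its bias is compositional. Our analysis of it is unchanged if $\hat g_k$ and $\hat H_k$ use separate batches.

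**The sampled-update objective** is $F^{(N)}(x_0)=\mathbb E\,J^{\rm Out}(\hat x_K)$.

## 4 Theoretical Analysis of Meta-gradient Estimators

We make two assumptions.

**Assumption 4.1 (Horizon and scale).** One of the following holds.

- **(F)** Every episode has at most $H$ actions, inner rewards are nonnegative, $R^{\rm In}\le1$, and $\alpha\le1$.
- **(D)** After each action the episode stops independently with probability $1/H$, inner rewards lie in $[0,1/H]$, and $\alpha\le1/H$.

Case (F) covers finite-horizon MDPs with time included in the state. Case (D) is discounting with $\gamma=1-1/H$.

**Assumption 4.2 (Smooth parameterisation).** The set of possible episodes does not depend on $\phi$. For some $B\ge1$, the $x$-derivatives of $\log p_x(\tau)$ of orders 1 to 4, and those of both returns of orders 0 to 4, can be evaluated and have Frobenius norm at most $B(n+1)$.

This assumption restricts only the dependence on $\phi$. The $\theta$-derivatives of $\log\pi_\theta(a|s)$ are a centred one-hot vector and, up to sign, its cumulant tensors. Their Frobenius norms are bounded by absolute constants. For MAML, $B$ is therefore an absolute constant.

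Below, $C$ and $c$ denote positive absolute constants. Define
$$\mathcal E=\begin{cases}\sqrt{T\min\{H,\ \log(H(T+3))\}}&\text{in case (F)},\\ \sqrt{HT}\,\log(H(T+3))&\text{in case (D)},\end{cases}\qquad \Gamma=(2BH)^Ce^{C\mathcal E}.$$
In both cases $\mathcal E\le\sqrt K\log(H(K+3))$. In case (F) with fixed $H$, we have $\mathcal E=O(\sqrt{\alpha K})$.

### 4.1 The Compositional Bias

**Lemma 4.3 (Curvature and error amplification).** In case (F),
$$\|\nabla_\theta^2J^{\rm In}\|\le(3+2\sqrt{2H})\,\|\nabla_\theta J^{\rm In}\|.$$
In both cases, $\|\partial\theta^k/\partial\theta^0\|\le Ce^{C\mathcal E}$ for every starting point and every $k\le K$.

The proof is in Appendix A. The bound holds from every starting point, so it also applies after the sampled learner has left the exact trajectory.

**Theorem 4.4 (Bias and variance).** Under Assumptions 4.1 and 4.2, for all $N\ge\Gamma$,
$$\|\mathbb E\hat G_N-G\|\le\Gamma/N,\qquad \mathbb E\|\hat G_N-G\|^2\le\Gamma/N .$$

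**Theorem 4.5 (Expected versus sampled updates).** In case (F), under Assumption 4.2, $\|\nabla F^{(N)}(x_0)-G\|\le\Gamma/\sqrt N$ for all $N\ge1$.

These are proved in Appendices B.1 and B.2.

### 4.2 The Multi-step Hessian Bias

The other bias of [1] does not obey a square-root law. Take MAML on a two-armed bandit with rewards $\frac12+\frac1T$ and $\frac12$, where $T\ge10$, $\alpha\le1$ and $\theta^0=0$. Use infinite batches and subtract the baseline $1$, which does not change $G$. The logit gap stays in $[0,\frac12]$. The true Hessian there has eigenvalues in $[-1,0]$, so $\|G\|\le1/T$.

Automatic differentiation replaces the Hessian by
$$\mathbb E[(R-1)\nabla^2\log\pi]=(1-J)(\operatorname{diag}\pi-\pi\pi^\top).$$
Its eigenvalue along the gradient is $2\pi_1\pi_2(1-J)\ge0.188$. The output therefore has norm at least $e^{T/6}/(4T)$. On tabular MDPs the Hessian bias can be exponential in $K$, and no batch size cures it.

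### 4.3 Removing the Bias

**Theorem 4.6 (An exactly unbiased meta-gradient).** Under Assumptions 4.1 and 4.2, for every $\varepsilon\in(0,1]$ there is an estimator $\tilde G$ with
$$\mathbb E\tilde G=G,\qquad \mathbb E\|\tilde G-G\|^2\le\varepsilon^2 .$$
It uses at most $K\Gamma/\varepsilon^2$ episodes in expectation, and it needs no resets to intermediate states.

The construction and proof are in Appendix B.3.

## 5 Lower Bounds on Tabular MDPs

In this section $\alpha\le1$, and $T$ exceeds an absolute constant. A *sample* is an episode under any policy, or a transition from any state-action pair. Samples may be chosen adaptively. All instances have horizon two, two actions and returns in $\{0,1\}$.

### 5.1 Every Estimator Pays $e^{\Omega(\sqrt K)}$

**Theorem 5.1 (Minimax lower bound).** For every $0<\varepsilon\le e^{c\sqrt T}$ there are two MDPs with $O(T)$ states and the following property. Suppose that an algorithm estimates the MAML meta-gradient at $\theta^0=0$ within $\varepsilon$, with probability at least $3/4$, on both. Then it uses at least $e^{c\sqrt T}/\varepsilon^2$ samples in expectation.

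The instance has two branches. The branch visited more often is learned faster, which attracts still more visits. With about $T$ states per branch, this feedback has rate $\Theta(1/\sqrt T)$ and lasts for time $T$. Appendix C gives the proof.

Together with Theorem 4.6 and Chebyshev's inequality, this gives the main result.

**Corollary 5.2 (Square-root law).** Fix $\alpha\le1$ and $H\ge2$. Over all MDPs in case (F), the minimax expected number of episodes needed to estimate the MAML meta-gradient within $\varepsilon\in(0,1]$, with probability $3/4$, is $\varepsilon^{-2}\exp(\Theta(\sqrt K))$.

The batch sizes in Theorems 4.4 and 4.5 are also necessary, up to the constant in the exponent.

**Proposition 5.3.** There is an instance with $B=O(1)$ and a scalar $\phi$ such that, whenever $(K+1)N\le e^{c\sqrt T}$, the $\phi$-coordinates of both $\mathbb E\hat G_N$ and $\nabla F^{(N)}$ differ from that of $G$ by more than $0.4$, at every $\phi$.

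This is also proved in Appendix C.

### 5.2 Typical Instances Can Be Hard

The instances of Theorem 5.1 are exponentially close to symmetric. The next result needs no such tuning.

**Theorem 5.4 (Hardness under random perturbation).** There is a two-layer MDP with $O(T^{1/4})$ states, an initial policy, and a coordinate $G_1$ of the MAML meta-gradient with the following property. Draw one designated transition probability uniformly from a given interval of length at least $T^{-1/4}/8$, and reveal all other parameters. Then:

1. With probability at least $0.99$, $|G_1|\ge e^{cT^{1/4}}$.
2. Any algorithm using at most $e^{cT^{1/4}}$ samples finds the sign of $G_1$ with probability at most $0.51$.

Both statements survive any fixed perturbation of the initial logits, initial probabilities and transition probabilities by at most $T^{-2}$ each, provided it keeps the two-layer structure.

The proof, in Appendix D, makes policy gradient perform $\Theta(T^{1/4})$ iterations of a tent map.

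## 6 Conclusion

For tabular softmax learners, an accurate $K$-step meta-gradient costs $\exp(\Theta(\sqrt K))$ episodes in the worst case, whether or not exact unbiasedness is required. The upper bounds rely on each Markov state having its own logits and on the step sizes of Assumption 4.1. They do not cover shared parameters. We leave open whether the logarithms in $\mathcal E$ are needed for long horizons, and whether the exponent $1/4$ in Theorem 5.4 can be raised to $1/2$.

# Supplementary Material

Appendices A and B prove the upper bounds, and Appendices C and D prove the lower bounds. Notation introduced in an appendix is local to it.

## A Proof of Lemma 4.3

Fix $\phi$, and write $J=J^{\rm In}$ and $g=\nabla_\theta J$. Let $d(s)$ be the expected number of visits to $s$, and let $A$ be the advantage function. Then $|A|\le1$ on reachable states, and $g(s,a)=d(s)\pi(a|s)A(s,a)$. Fix a unit vector $u$ with blocks $u_s$, and put
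$$\bar u_s=\sum_a\pi(a|s)u(s,a),\qquad Z_t=\sum_{j<t}\big(u(s_j,a_j)-\bar u_{s_j}\big),\qquad f(s)=\sum_a\pi(a|s)u(s,a)A(s,a).$$
Thus $|f|\le1$ and $d(s)f(s)=\langle g_s,u_s\rangle$.

**A Hessian identity.** The performance difference lemma [22] states that
$$J(\theta')-J(\theta)=\sum_sd_{\theta'}(s)\sum_a\pi_{\theta'}(a|s)A_\theta(s,a).$$
Set $\theta'=\theta+\epsilon u$. At $\epsilon=0$ the inner sum vanishes, and its first two derivatives are $f(s)$ and $\sum_a\pi(a|s)A(s,a)(u(s,a)-\bar u_s)^2$. The derivative of $d_{\theta'}(s)$ is $\mathbb E\sum_{t<n}1\{s_t=s\}Z_t$. Hence
$$u^\top\nabla^2J\,u=\sum_{s,a}g(s,a)(u(s,a)-\bar u_s)^2+2\,\mathbb E\sum_{t<n}Z_tf(s_t).$$

Since $\sum_ag(s,a)=0$, state $s$ contributes $\sum_ag(s,a)u(s,a)^2-2\bar u_s\langle g_s,u_s\rangle$ to the first sum. This is at most $3\|g_s\|\|u_s\|^2$ in absolute value. Also,
$$\mathbb E\sum_{t<n}|f(s_t)|=\sum_s|\langle g_s,u_s\rangle|\le\|g\|.$$
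So for every $\lambda\ge0$,
$$|u^\top\nabla^2J\,u|\le(3+2\lambda)\|g\|+2\rho(\lambda),\qquad \rho(\lambda)=\mathbb E\sum_{t<n}(|Z_t|-\lambda)_+ .\tag{1}$$

**The tail term.** The process $Z_t$ is a martingale. Its increment at state $s$ has range at most $\sqrt2\|u_s\|$. We use $(z-\lambda)_+\le e^{\mu(z-\lambda)}/\mu$ for $\mu>0$.

In case (F) no state recurs, since a reachable cycle would allow arbitrarily long episodes. So $\sum_t\|u_{s_t}\|^2\le1$ and $|Z_t|\le\sqrt{2H}$. Taking $\lambda=\sqrt{2H}$ gives $\rho=0$ and proves the first claim. Hoeffding's lemma also gives $\mathbb Ee^{\mu|Z_t|}\le2e^{\mu^2/4}$. With $\lambda^2=\log(H(T+3))$ and $\mu=2\lambda$, we get $\rho\le He^{-\lambda^2}=1/(T+3)$.

In case (D), the unstopped chain satisfies $\mathbb Ee^{\mu|Z_t|}\le2e^{\mu^2t/4}$. Take $\mu=\sqrt{2/H}$ and $\lambda=\sqrt{2H}\log(H(T+3))$. Then
$$\rho\le\frac{2e^{-\mu\lambda}}{\mu}\sum_{t\ge0}\gamma^te^{t/(2H)}\le5H^{3/2}e^{-\mu\lambda}\le\frac2{T+3}.$$

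In each case there is thus a $\lambda$ with $(3+2\lambda)\sqrt T\le C\mathcal E$ and $T\rho(\lambda)\le2$, uniformly in $\theta$ and $u$.

**Distance travelled.** Let $W_t=\sum_{j<t}\operatorname{Var}_{a\sim\pi(\cdot|s_j)}u(s_j,a)$. Each summand is at most $\|u_{s_j}\|^2/2$, and $\mathbb EZ_t^2=\mathbb EW_t$. In case (F),
$$|u^\top\nabla^2J\,u|=|\mathbb E[R^{\rm In}(Z_n^2-W_n)]|\le\tfrac12.$$
In case (D), the same identity applied to each reward gives the bound $\sum_t\gamma^t(t+1)/(2H)=H/2$.

Hence $\alpha\|\nabla^2J\|\le1$ everywhere, and $J(\theta^{k+1})-J(\theta^k)\ge\frac\alpha2\|g_k\|^2$. Since $J\in[0,1]$, Cauchy–Schwarz gives $\alpha\sum_{k<K}\|g_k\|\le\sqrt{2T}$. By (1),
$$\Big\|\frac{\partial\theta^k}{\partial\theta^0}\Big\|\le\exp\Big(\alpha\sum_{j<k}\|\nabla^2J(\theta^j)\|\Big)\le\exp\big((3+2\lambda)\sqrt{2T}+4\big).\qquad\square$$

## B Proofs of the Theorems in Section 4

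Write $X\lesssim Y$ for $X\le(2BH)^Ce^{C\mathcal E}Y$. We multiply such bounds only a bounded number of times. Since $\mathcal E\ge\sqrt T$, fixed powers of $1+T$ are $\lesssim1$. So are fixed moments of $n$, and hence the derivatives of $J^{\rm In}$ and $J^{\rm Out}$ up to order four.

### B.1 Proof of Theorem 4.4

**Step 1: derivatives of the exact dynamics.** For $k\le K$, Lemma 4.3 and
$$\frac{\partial\theta^k}{\partial\phi}=\alpha\sum_{j<k}\frac{\partial\theta^k}{\partial\theta^{j+1}}\,\partial_\phi\nabla_\theta J^{\rm In}(\phi,\theta^j)$$
give $\|D\Phi^k\|\lesssim1$ everywhere. By the chain rule, with each factor evaluated along the trajectory,
$$D^2\Phi^k=\sum_{j<k}D\Phi^{k-j-1}\,D^2\Phi\,[D\Phi^j,D\Phi^j].$$
In the corresponding sum for $D^3\Phi^k$, the factor $D\Phi^{k-j-1}$ multiplies $D^3\Phi[D\Phi^j,D\Phi^j,D\Phi^j]$ plus three terms of the form $D^2\Phi[D^2\Phi^j,D\Phi^j]$. Now $\|D^2\Phi\|,\|D^3\Phi\|\lesssim\alpha$. So the first three derivatives of $\Phi^k$, and of $F_k:=J^{\rm Out}\circ\Phi^{K-k}$, are $\lesssim1$ everywhere.

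**Step 2: the noise.** Write
$$\hat x_{k+1}=\Phi(\hat x_k)+\alpha\xi_k,\qquad\hat M_{k+1}=(D\Phi(\hat x_k)+\alpha\Xi_k)\hat M_k,\qquad\hat g^{\rm Out}=\nabla J^{\rm Out}(\hat x_K)+\xi_K .$$
Let $\nu_k=(\xi_k,\Xi_k)$ for $k<K$, and $\nu_K=\xi_K$. Given the past, $\nu_k$ is a centred average of $N$ independent single-episode estimates $Y_k(\hat x_k,\tau)$. The Frobenius norm of $Y_k$ and its Lipschitz constant in $x$ are at most $C(B(n+1))^4$. Expanding the fourth power of the average gives
$$\mathbb E[\nu_k\mid\text{past}]=0,\qquad\mathbb E[\|\nu_k\|^4\mid\text{past}]\lesssim N^{-2}.\tag{2}$$

**Step 3: tracking.** Let $x_j=\Phi^j(x_0)$ and $M_j=D\Phi^j(x_0)$. Telescoping $\Phi^{j-k}(\hat x_k)$ over $k$ gives $\|\hat x_j-x_j\|\lesssim\alpha\sum_{k<j}\|\xi_k\|$.

Similarly, $X_k=D\Phi^{j-k}(\hat x_k)\hat M_k$ runs from $X_0=M_j$ to $X_j=\hat M_j$. With $\Psi=D\Phi^{j-k-1}$,
$$X_{k+1}-X_k=\big[\Psi(\hat x_{k+1})-\Psi(\Phi(\hat x_k))\big]D\Phi(\hat x_k)\hat M_k+\alpha\Psi(\hat x_{k+1})\Xi_k\hat M_k .$$
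This has norm $\lesssim\alpha\|\nu_k\|\|\hat M_k\|$. By (2), for some $1\le\Gamma_0\lesssim1$,
$$\|\hat M_j-M_j\|_{L^4}\le\Gamma_0N^{-1/2}\max_{k<j}\|\hat M_k\|_{L^4}.$$
Let $N\ge N_0:=\lceil4\Gamma_0^2\rceil$. Induction on $j$ gives $\|\hat M_j\|_{L^4}\le2\max_k\|M_k\|$. Therefore
$$\|\hat x_j-x_j\|_{L^4}+\|\hat M_j-M_j\|_{L^4}\lesssim N^{-1/2}.\tag{3}$$

**Step 4: linearisation.** Put $U_k=\hat M_k^\top\nabla F_k(\hat x_k)$. Then $U_0=G$ and $\hat G_N=U_K+\hat M_K^\top\xi_K$. By Taylor's theorem, $U_{k+1}-U_k$ equals $\alpha L_k(\hat x_k,\hat M_k)\nu_k$ up to an error $\lesssim\alpha^2\|\nu_k\|^2\|\hat M_k\|$, where
$$L_k(x,M)(\xi,\Xi)=M^\top\big[D\Phi(x)^\top\nabla^2F_{k+1}(\Phi(x))\,\xi+\Xi^\top\nabla F_{k+1}(\Phi(x))\big].$$
By Step 1, replacing $(\hat x_k,\hat M_k)$ by $(x_k,M_k)$ changes $L_k$ by $\lesssim\|\hat x_k-x_k\|+\|\hat M_k-M_k\|$. Now (2), (3) and Cauchy–Schwarz give
$$\hat G_N=G+\alpha\sum_{k<K}L_k(x_k,M_k)\nu_k+M_K^\top\nu_K+\mathcal R,\qquad\|\mathcal R\|_{L^2}\lesssim1/N .\tag{4}$$
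The linear maps in (4) are deterministic, independent of $N$, and of norm $\lesssim1$. Their terms have mean zero and total $L^2$ norm $\lesssim N^{-1/2}$. Both claims follow. $\square$

### B.2 Proof of Theorem 4.5

Let $\xi$ be the gradient noise of a batch drawn at $x$. Define
$$\varrho_k=F_{k+1}(\Phi(x)+\alpha\xi)-F_{k+1}(\Phi(x))-\alpha\langle\nabla F_{k+1}(\Phi(x)),\xi\rangle,\qquad e_k(x)=\mathbb E\varrho_k .$$
Telescoping gives $F^{(N)}-F=\sum_{k<K}\mathbb Ee_k(\hat x_k)$.

By Step 1, $|\varrho_k|\lesssim\alpha^2\|\xi\|^2$. With the episodes held fixed, $\|\nabla_x\varrho_k\|\lesssim\alpha^2(\|\xi\|+\|\xi\|^2)$. The score of the batch, $\sum_i\nabla\log p_x(\tau_i)$, has mean zero and $L^2$ norm $\lesssim\sqrt N$. Hence $|e_k|\lesssim\alpha^2/N$ and $\|\nabla e_k\|\lesssim\alpha^2/\sqrt N$.

Let $A_k=\partial\hat x_k/\partial x_0$ with all episodes held fixed. The $\theta\theta$-block of one such step is $I+\frac\alpha N\sum_iR^{\rm In}(\tau_i)\nabla^2_\theta\log p_x(\tau_i)$. No state recurs, so $-\frac12I\preceq\nabla_\theta^2\log p_x\preceq0$, and this block has norm at most one. The $\theta\phi$-block is $\lesssim\alpha$. Thus $\|A_k\|\lesssim1$. Finally,
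$$\nabla_{x_0}\mathbb Ee_k(\hat x_k)=\mathbb E\big[A_k^\top\nabla e_k(\hat x_k)+e_k(\hat x_k)S_k\big],\qquad S_k=\sum_{j<k}A_j^\top\sum_i\nabla\log p_{\hat x_j}(\tau_{j,i}).$$
The martingale $S_k$ has $L^2$ norm $\lesssim\sqrt{KN}$. Summing over $k$ gives a total $\lesssim\alpha^2K^{3/2}/\sqrt N\le T^{3/2}/\sqrt N$. $\square$

### B.3 Proof of Theorem 4.6

For $\ell\ge1$, let $N=2^\ell N_0$. Run one fine plug-in estimator with batch size $N$ alongside two coarse ones with batch size $N/2$. At each step, draw the fine episodes $\tau_1,\dots,\tau_N$ and assign half of them to each coarse run.

Let $p=p_x$ and $p'=p_{x'}$ be the current laws of the fine run and of a coarse run. The coarse run takes $\tau_i'=\tau_i$ with probability $\min\{1,p'(\tau_i)/p(\tau_i)\}$. Otherwise it draws from $p'$ until it accepts a draw, using acceptance probability $(1-p/p')_+$. Then $\tau_i'\sim p'$, and the expected number of extra draws is at most one. The ratio $p'/p$ involves only the two policies. Each run has exactly the law of a plug-in estimator.

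On the event $\tau_i\ne\tau_i'$, the two episodes have mass functions $(p-p')_+$ and $(p'-p)_+$. We have
$$(p-p')_+\le p\,|\log p-\log p'|\le p\,B(n+1)\|x-x'\|,$$
and symmetrically for $(p'-p)_+$. With the bounds on $Y_k$ from Step 2,
$$\mathbb E\big[\|Y_k(x,\tau_i)-Y_k(x',\tau_i')\|^2\mid\text{past}\big]\lesssim\|x-x'\|+\|x-x'\|^2 .$$
By (3), the right side has expectation $\lesssim N^{-1/2}$.

The fine noise minus the mean of the two coarse noises is the centred average of these $N$ conditionally independent differences. Its second moment is therefore $\lesssim N^{-3/2}$. Let $D_\ell$ be the fine output minus the mean of the coarse outputs. Applying (4) to all three runs gives
$$\mathbb E\|D_\ell\|^2\lesssim2^{-3\ell/2},\qquad\mathbb ED_\ell=\mathbb E\hat G_{2^\ell N_0}-\mathbb E\hat G_{2^{\ell-1}N_0}.$$

Draw $\ell\ge1$ with probability $q_\ell\propto2^{-5\ell/4}$ and output $\hat G_{N_0}+D_\ell/q_\ell$. The mean telescopes to $\lim_N\mathbb E\hat G_N=G$. The variance is $\lesssim1+\sum_\ell2^{-\ell/4}\lesssim1$. The expected number of episodes is $O(KN_0\sum_\ell2^{-\ell/4})\lesssim K$. Averaging $\lesssim\varepsilon^{-2}$ independent copies gives $\tilde G$. $\square$

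## C Proofs of Theorem 5.1 and Proposition 5.3

**The MDP $\mathcal M_\delta$, for $|\delta|\le1/8$.** There are terminal states *win* and *lose*, and only entering *win* pays a reward, equal to 1. The initial state has actions $+$ and $-$, each with its own $m=\lceil T\rceil$ leaves. Action $\pm$ wins with probability $\frac14\pm\delta$, loses with probability $\frac14\mp\delta$, and moves to each of its leaves with probability $1/(2m)$. At a leaf, one action wins and the other loses.

Let $\sigma$ be the logistic function and $x$ the logit gap at the initial state. By symmetry, the leaves on side $\pm$ share a logit gap $y^\pm$. Then
$$J=\tfrac14+\delta(2\sigma(x)-1)+\tfrac12\big[\sigma(x)\sigma(y^+)+\sigma(-x)\sigma(y^-)\big].$$
Put $\beta=\alpha/m$, so that $K\beta\le1$. Starting from zero, the inner loop is
$$x_{k+1}=x_k+\alpha\sigma'(x_k)\big[4\delta+\sigma(y_k^+)-\sigma(y_k^-)\big],\qquad y^\pm_{k+1}=y^\pm_k+\beta\sigma(\pm x_k)\sigma'(y_k^\pm).$$
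Let $G(\delta)=\partial F/\partial x_0$. This is the coordinate of the meta-gradient belonging to action $+$. It is continuous in $\delta$, and it is odd by the symmetry between the two sides.

**The trajectory.** Suppose $\delta\ge0$, and let $w=y^+-y^-$. We have $y_k^\pm\in[0,\frac14]$. We use $|\sigma''|\le\frac1{10}$, $|\sigma'''|\le\frac18$, and $\frac16\le\sigma'\le\frac14$ on $[0,1]$. From
$$w_{k+1}-w_k=\beta\big[\tanh(x_k/2)\sigma'(y^+_k)+\sigma(-x_k)(\sigma'(y_k^+)-\sigma'(y_k^-))\big],$$
induction shows that $w_k\ge0$ and that $x_k$ is nondecreasing. Assume from now on that $x_K\le1$. Then
$$x_{k+1}\ge x_k+\tfrac23\alpha\delta+\tfrac\alpha{36}w_k,\qquad(1-\tfrac\beta{10})w_k+\tfrac\beta{18}x_k\le w_{k+1}\le w_k+\tfrac\beta8x_k .\tag{5}$$
In particular $w_k\le x_K/8$ and $w_K\ge0.9\max_kw_k$.

**The derivatives.** Let $u$, $b^+$ and $-b^-$ be the derivatives of $x$, $y^+$ and $y^-$ with respect to $x_0$. They satisfy
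$$u_{k+1}=\big[1-\tanh(x_k/2)(x_{k+1}-x_k)\big]u_k+\alpha\sigma'(x_k)\big[\sigma'(y_k^+)b_k^++\sigma'(y_k^-)b_k^-\big],$$
$$b^\pm_{k+1}=\big[1+\beta\sigma(\pm x_k)\sigma''(y_k^\pm)\big]b_k^\pm+\beta\sigma'(x_k)\sigma'(y_k^\pm)u_k .$$
All three are nonnegative. Put
$$d_k=\Big(1-\frac\beta{10}\Big)\Big(1-\frac{x_{k+1}-x_k}2\Big),\qquad Q=\begin{pmatrix}1&\alpha/36\\\beta/36&1\end{pmatrix}.$$
Then $\prod_kd_k\ge0.45$. Both $V_k=(u_k,b_k^+)^\top$ and $V_k=(x_k,w_k)^\top$ satisfy $V_{k+1}\ge d_kQV_k$ entrywise. With $r=\alpha/(36\sqrt m)$, the first column of $Q^k$ has entries
$$\tfrac12\big[(1+r)^k+(1-r)^k\big]\quad\text{and}\quad\tfrac1{2\sqrt m}\big[(1+r)^k-(1-r)^k\big].$$
Here $Kr=\Theta(\sqrt T)$. Also $u_0=1$, and $x_k\ge\frac23\delta$ at $k=\lceil1/\alpha\rceil\le K/2$. Hence
$$u_K\ge e^{c\sqrt T},\qquad w_K\ge\delta e^{c\sqrt T}.\tag{6}$$

**No cancellation.** With all quantities evaluated at step $K$,
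$$G(\delta)=\sigma'(x)\Big[2\delta+\frac{\sigma(y^+)-\sigma(y^-)}2\Big]u+\frac12\big[\sigma(x)\sigma'(y^+)b^+-\sigma(-x)\sigma'(y^-)b^-\big].$$
We claim that the last bracket is nonnegative. Unrolling the recursion gives
$$\sigma'(y_K^\pm)b_K^\pm=\sum_{j<K}\beta\sigma'(x_j)u_j\,\sigma'(y_K^\pm)\,\sigma'(y_j^\pm)\prod_{j<i<K}\big[1+\beta\sigma(\pm x_i)\sigma''(y_i^\pm)\big].$$
Compare the two signs term by term. Since $|(\log\sigma')'|\le1$, each of the two factors $\sigma'(y^\pm)$ has log-ratio at most $x_K/8$. Corresponding factors in the product are at least $0.9$ and differ by at most $\beta(x_K/20+x_K/128)$. So the products have log-ratio at most $x_K/14$. The total is at most $x_K$, while $\sigma(x_K)/\sigma(-x_K)=e^{x_K}$. This proves the claim, and therefore
$$G(\delta)\ge w_Ku_K/72.\tag{7}$$

**Choosing $\delta$.** By (5), $x_K\le1$ is impossible at $\delta=1/8$. Let $\delta^*$ be the least $\delta>0$ with $x_K=1$. Then (6) and (7) hold on $[0,\delta^*]$. In particular, $\delta^*\le w_Ke^{-c\sqrt T}\le e^{-c\sqrt T}$.

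At $\delta^*$, summing the recursion for $x$ gives $1\le T\delta^*+T\max_kw_k/16\le2Tw_K$. So, for some absolute $c_1>0$,
$$G(\delta)\ge\delta e^{c_1\sqrt T}\ \text{ on }[0,\delta^*],\qquad G(\delta^*)\ge2e^{c_1\sqrt T}.$$
Since $G(0)=0$, for each $\varepsilon\le e^{c_1\sqrt T}$ there is a $\delta\in(0,\delta^*]$ with $G(\pm\delta)=\pm2\varepsilon$ and $\delta\le2\varepsilon e^{-c_1\sqrt T}$.

**Proof of Theorem 5.1.** The sign of an $\varepsilon$-accurate estimate distinguishes $\mathcal M_\delta$ from $\mathcal M_{-\delta}$. A sample contains at most one informative transition, whose Kullback–Leibler divergence is $2\delta\log\frac{1+4\delta}{1-4\delta}\le32\delta^2$.

For any adaptive procedure, the expected total divergence of its samples is at least the binary divergence between the two probabilities of any event it determines [23, Lemma 1]. Here that is at least $\mathrm{kl}(\frac34,\frac14)>\frac12$. The expected number of samples is thus at least $1/(64\delta^2)\ge e^{2c_1\sqrt T}/(256\varepsilon^2)$. $\square$

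**Proof of Proposition 5.3.** Use $\mathcal M_{\delta^*}$. Let $\phi\in(-1,1)$ enter only the outer return, which is $\pm\phi$ when the first action is $\pm$. The $\phi$-coordinate of $G$ is $\tanh\frac12>0.46$.

The $\phi$-coordinates of $\mathbb E\hat G_N$ and $\nabla F^{(N)}$ both equal $\mathbb E[2\pi_{\hat\theta^K}(+)-1]$. On $\mathcal M_0$ this is zero by symmetry. The laws of the data under $\mathcal M_0$ and $\mathcal M_{\delta^*}$ are within total variation $(K+1)N\delta^*\le0.01$, for small enough $c$. So on $\mathcal M_{\delta^*}$ the expectation is at most $0.02$. $\square$

## D Proof of Theorem 5.4

We choose a large constant $P$, then a small constant $b$, and then take $T$ large. Constants in $O(\cdot)$ may depend on $P$, but not on $b$, $\alpha$ or $T$. Set
$$\omega=T^{-1/4},\quad L=\omega^{-2},\quad\eta=\omega/b,\quad m=\lfloor b^2/\omega\rfloor,\quad\lambda=2+8\eta,\quad\kappa=\frac1{36\lambda},\quad t_0=\frac2\omega-Pm .$$
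Then $m\eta\le b$, $\lambda\le3$ and $t_0\ge1/\omega$.

### D.1 The MDP

The nonterminal states, called *gates*, are $A_k,B_k,C_k,D_k,E_k$ for $1\le k\le m$, together with $A_{m+1}$. The $A$ and $D$ gates form the first layer, and the others form the second. Gate $j$ has logit gap $x_j$ and plays action 1 with probability $p_j=\sigma(x_j)$. We arrange that
$$\partial J/\partial p_j=\omega v_j,\qquad v_j=a_j+\sum_ic_{ij}p_i,$$
with the symmetric coefficients given by
$$\begin{aligned}v_{A_k}&=\tfrac12+\tfrac12p_{E_{k-1}}+p_{B_k}+p_{C_k},&v_{B_k}&=2+p_{A_k}-p_{D_k},\\ v_{C_k}&=1+p_{A_k}+p_{D_k},&v_{D_k}&=3-p_{B_k}+p_{C_k}-p_{E_k},\\ v_{E_k}&=1+\kappa-p_{D_k}+\tfrac12p_{A_{k+1}}.\end{aligned}$$
For $A_{m+1}$, omit the last two terms. For $A_1$, replace the first two terms by $a_{A_1}=1+(1+\eta)\mu/t_0$, where $\mu$ is uniform on $[-1,1]$. In all cases $\kappa\le v_j\le4$.

These coefficients are realised as follows, with *win* and *lose* as in Appendix C.

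- Each first-layer gate $i$ is initial with probability $8\omega$. Its action 1 wins with probability $a_i/8$.
- If $c_{ij}>0$, action 1 at the first-layer gate $i$ moves to $j$ with probability $c_{ij}/8$. If $c_{ij}<0$, action 0 does so with probability $|c_{ij}|/8$.
- Each second-layer gate $j$ is initial with probability $\omega\min_pv_j(p)$. Its action 1 wins.
- All remaining probability goes to *lose*.

The designated probability is $a_{A_1}/8$. It is uniform on an interval of length at least $\omega/8$.

**Coordinates.** With $h=2\alpha\omega$, one inner step is $x_j^+=x_j+h\sigma'(x_j)v_j$. Let $z_j=(2x_j+2\sinh x_j)/L$, so that $dz_j/dx_j=1/(L\sigma'(x_j))$. Up to absolute constants,
$$\min\{p_j,1-p_j\}\asymp\sigma'(x_j)\asymp\frac1{1+L|z_j|},\qquad\frac{dp_j}{dz_j}=L\sigma'(x_j)^2 .\tag{8}$$
Let one step last $\Delta=h/L$ units of time. The whole run lasts $K\Delta=2/\omega$. Divide it into a run-up of length $t_0$ followed by $m$ stages of length $P$, rounding the boundaries to whole steps.

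Stage $k$ has a local clock $t\in[-2,P-2]$. On that clock, define the following lines, each of slope $a_j$.

| Gate | $C_k$ | $B_k$ | $D_k$ | $E_k$ | $A_{k+1}$ |
|---|---|---|---|---|---|
| Line | $t$ | $2t-6$ | $3t-14$ | $(1+\kappa)t-4-6\kappa$ | $t/2-P+3+\lambda/2$ |

Initialise each $z_j$ at the value of its line, extended back to the start of the run. Initialise $z_{A_1}=-2-t_0$. Define $u_k$ by $z_{A_k}=-2-u_k$ at the start of stage $k$.

### D.2 Each Stage Applies a Tent Map

Taylor's theorem gives $z_j^+=z_j+\Delta v_j(1+O(h\sigma'(x_j)))$. So $z_j$ increases at rate at least $\kappa/2$ and crosses zero at most once, at a time $t_j$. By (8), over the whole run,
$$\sum_{\text{steps}}\Delta\,|p_j-1\{z_j\ge0\}|=O\big(\Delta+L^{-1}\log(L/\omega)\big)=O(\omega).$$
The same bound holds for $\sum\Delta\sigma'(x_j)$. Each gate has at most three neighbours. Hence, uniformly over the whole run, with time measured from its start,
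$$z_j(t)=z_j(0)+a_jt+\sum_ic_{ij}(t-t_i)_++O(\omega).\tag{9}$$
No gate crosses during the run-up, and $u_1=-(1+\eta)\mu+O(\omega)$.

Suppose that exactly the gates of earlier stages have crossed when stage $k$ starts, and that $u=u_k$ satisfies $\eta\le|u|\le1$. Until one of $B_k,C_k$ crosses, $z_{A_k}=t-u+O(\omega)$ on the local clock. Solving (9) for the successive crossings gives, up to $O(\omega)$,
$$t_A=\min\{u,u/2\},\qquad t_C=\min\{u/2,0\},\qquad t_B=2+t_A/3,$$
$$t_D=\frac{14-t_B+t_C}3=4-\frac{|u|}{18},\qquad t_E=6+\frac{4-t_D}\kappa=6+2\lambda|u| .$$
These five times lie in $[-1,12]$ and are at least $\eta/2$ apart. For small $b$, the $O(\omega)$ errors cannot change their order. After $t_E$ we have $z_{A_{k+1}}=t-P+3+\lambda/2-t_E/2+O(\omega)$, so
$$u_{k+1}=\lambda\big(|u_k|-\tfrac12\big)+O(\omega).\tag{10}$$
All gates other than these five stay a constant distance from zero throughout the stage. Thus exactly the gates of stages $1,\dots,k$ have crossed when the next stage starts.

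### D.3 Each Stage Doubles the Derivative

Let $\zeta$ be the derivative of $z$ with respect to either $\mu$ or the initial value of $z_{A_1}$. Let $\dot v_j$ be the corresponding derivative of $v_j$. Differentiating the exact update gives
$$\zeta_j^+=\frac{\sigma'(x_j)}{\sigma'(x_j^+)}\big[(1+h\sigma''(x_j)v_j)\zeta_j+\Delta\dot v_j\big].$$
Put $e_j=h\sigma'(x_j)^2$. Then
$$\sigma'(x_j^+)=\sigma'(x_j)\big[1+h\sigma''(x_j)v_j+O(he_j)\big],\qquad p_j^+-p_j=e_jv_j(1+O(h)).$$
Define matrices $N_i$ by $(N_i\zeta)_j=c_{ij}\zeta_i$. Since $c_{ii}=0$, we have $N_i^2=0$. In the $\ell_\infty$ operator norm,
$$\zeta^+=\Big(I+\sum_ie_iN_i+O\big(\omega\textstyle\sum_ie_i\big)\Big)\zeta .\tag{11}$$
The $\mu$-derivative has an additional source term in coordinate $A_1$. It totals $1+O(\eta)$ over the run-up and $O(\omega)$ over each stage.

During the run-up each $p_i$ changes by $O(1/L)$, so all the $e_i$ sum to $O(m/L)=O(\omega)$. At the start of stage 1, therefore, $\zeta_{A_1}=1+O(\eta)$ and all other coordinates are $O(\omega)$.

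**The stage matrix.** Consider a stage as in D.2. Place disjoint windows of half-width $\eta/8$ around its five crossings. By (8), a crossing gate has $p_i$ within $O(1/(L\eta))=O(\omega)$ of 0 or 1 outside its own window. Inside that window, $v_i=\bar v_i+O(\omega)$, where
$$(\bar v_A,\bar v_C)=\begin{cases}(1,2)&u<0,\\(2,1)&u>0,\end{cases}\qquad\bar v_B=\bar v_D=3,\qquad\bar v_E=\kappa .$$
So $e_i$ sums to $1/\bar v_i+O(\omega)$ over the window of $i$. All remaining terms $e_j$ in the stage sum to $O(\omega+m/L)=O(\omega)$.

We use $N_i^2=0$ and the inequality
$$\Big\|\prod(I+X_s+Y_s)-\prod(I+X_s)\Big\|\le e^{\sum(\|X_s\|+\|Y_s\|)}\sum\|Y_s\|.$$
They show that the product of the matrices (11) over the stage is $\Psi+O(\omega)$. Here $\Psi$ applies the five matrices $I+N_i/\bar v_i$ in crossing order.

Apply $\Psi$ to the unit vector at $A_k$.

- If $u<0$, the crossing of $A$ sets $\zeta_B=\zeta_C=1$. The crossings of $C$ and $B$ then give $\zeta_D=\frac12-\frac13=\frac16$.
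- If $u>0$, then $C$ crosses first and transmits nothing. The crossing of $A$ sets $\zeta_B=\frac12$, and that of $B$ gives $\zeta_D=-\frac16$.

In both cases $D$ passes $\operatorname{sgn}(u)/18$ to $E$, and $E$ passes $\operatorname{sgn}(u)/(36\kappa)=\lambda\operatorname{sgn}(u)$ to $A_{k+1}$.

**An invariant cone.** Let $s=|\zeta_{A_k}|$ at the start of stage $k$. We claim that $s\ge\frac12$, that gates of earlier stages have $|\zeta_j|\le M_0s$, and that all other gates $j\ne A_k$ have $|\zeta_j|\le M_1\omega s$. This holds at stage 1 for large $M_1$.

The matrix $\Psi-I$ reads only the five coordinates of stage $k$. It writes only to those coordinates, to $E_{k-1}$ and to $A_{k+1}$. Its norm is at most an absolute constant $M\ge1$. After the stage, for large $T$:

- The coordinate $A_{k+1}$ equals $\lambda\operatorname{sgn}(u_k)\zeta_{A_k}+O((M_0+M_1)\omega)s$, which has size at least $\frac32s$.
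- Gates of stages up to $k$ have size at most $(M_0+M+O(M_0\omega))s$.
- The remaining gates have size at most $(M_1+O(M_0))\omega s$.

Taking $M_0=4M$ and then $M_1$ large closes the induction. Note that $M_0$ does not depend on $P$. With each coordinate evaluated at the start of its own stage, we have shown that
$$\zeta_{A_{k+1}}=(2+O(\eta))\operatorname{sgn}(u_k)\,\zeta_{A_k}.\tag{12}$$

### D.4 The Sign Is Unpredictable

Let $G_1$ be the coordinate of the meta-gradient belonging to action 1 at $A_1$. Suppose that $\eta\le|u_k|\le1$ for all $k\le m$, and that $|u_{m+1}|\le1$. The derivative of $F$ with respect to the initial $z_{A_1}$ is
$$\omega\sum_jv_jL\sigma'(x_j)^2\zeta_j,$$
evaluated at the end of the run. At that time $z_{A_{m+1}}\in[-3,-1]$, while the gates of stage $m+1-i$ have $z_j\ge\kappa(iP-15)/2$. By (8) and the cone bound, all these gates together contribute at most an absolute constant times $P^{-2}$ relative to $A_{m+1}$. Choose $P$ so that this ratio is at most $\frac12$. Since $dz/dx\ge4/L$, (12) gives
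$$\operatorname{sgn}G_1=\prod_{k\le m}\operatorname{sgn}u_k,\qquad|G_1|\ge c\,\omega L^{-2}(3/2)^m .\tag{13}$$

Call an interval of values of $\mu$ a *level-$k$ interval* if $\eta\le|u_j|\le1$ on it for all $j\le k$, and $u_{k+1}$ maps it monotonically onto $[-1,1]$. The estimates for the run-up give a level-0 interval.

The map $u\mapsto\lambda(|u|-\frac12)$ sends each of $[\eta,1]$ and $[-1,-\eta]$ onto a superset of $[-1-\eta,1+\eta]$. By (10) and (12), for small $b$, each level-$k$ interval with $k<m$ therefore contains two level-$(k+1)$ intervals, with opposite signs of $u_{k+1}$. By (12) and $m\eta\le b$, a level-$k$ interval has length $2^{1-k}(1+O(b))$. The $2^m$ level-$m$ intervals thus have total probability $1-O(b)$. With (13), this proves the first statement.

Two level-$m$ intervals with the same parent have opposite signs of $G_1$. Trim them to equal length and match their points by translation. This pairs up all but an $O(b)$ fraction of the values of $\mu$, and matched values differ by at most $2^{3-m}$.

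With at most $2^{m/2}$ samples, the laws of the data at two matched values are within total variation $2^{3-m/2}$. The two success probabilities therefore sum to at most $1+2^{3-m/2}$. The overall success probability is at most $\frac12+O(b)+2^{2-m/2}\le0.51$. Since $m=\Theta(T^{1/4})$, this proves the second statement.

**Perturbations.** A perturbation of size $T^{-2}=\omega^8$ that keeps the layers leaves each $v_j$ affine in $p$, with $c_{ii}=0$. It changes each $a_j$, each $c_{ij}$ and each initial $z_j$ by $O(\omega^6)$, and it changes the source term by a factor $1+O(\omega)$. There are $O(1/\omega)$ gates and the run lasts $2/\omega$. These changes are therefore absorbed by the error terms of (9) and (11), and the rest of the proof is unchanged. $\square$
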